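\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\MSE}{{\rm MSE}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\Box$\par\medskip}

\begin{document}
\sloppy

\title{How the Ordering of Atoms Changes the Sample Complexity of
Bayesian Optimal Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the learning of a uniformly random dictionary of $N$ atoms in
dimension $M\simeq\alpha N$ from $P$ samples with Bernoulli--Gaussian
coefficients of density $\rho$. The Bayesian optimal scheme needs a constraint
that fixes the order and signs of the atoms. We prove that this constraint
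determines the sample complexity whenever $\alpha<\rho$ or the samples carry
Gaussian noise of fixed positive variance. If the column sums are sorted, as in
the work of Sakata and Kabashima, the mean squared error vanishes if and only if
$P\gg N^3$. For the best constraint that reads $r$ linear statistics of each
atom, the threshold is $Nr(N^{2/r}-1)$, which decreases to order $N\ln N$. Far
below the threshold the error is that of a blind guess, although $P\gg N$
suffices for learning up to order and signs. For noiseless samples with
$\alpha\le\rho$, we also obtain the sharp threshold for exact identification. It
is asymptotic to $\sqrt{2\pi\rho/(1-\rho)}\,N^{3/2}$ at $\alpha=\rho$ and is
exponential in $N$ for $\alpha<\rho$.
\end{abstract}

\section{Introduction}

Many signals can be written as sparse combinations of elementary vectors, called
atoms. When the atoms are unknown, they have to be inferred from examples. This
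task is {\it dictionary learning} \cite{OF}, and the number $P$ of examples that
it requires is its {\it sample complexity}.

The classical uniqueness theorems \cite{AEB,HS} assume that the number of
non-zero coefficients in a sample is at most half the dimension. Sakata and
Kabashima \cite{SK} considered a random dictionary of $N$ atoms in dimension
$\alpha N$, with coefficients of density $\rho$. Using the replica method, they
predicted that Bayesian optimal learning succeeds from $N\alpha/(\alpha-\rho)$
noiseless samples if $\alpha>\rho$; see also \cite{KMZ}, and \cite{MKMZ} for the
limitations of this calculation. Their analysis keeps $P/N$ finite, and it
classifies learning as impossible for $\alpha<\rho$.

The samples say nothing about the order and signs of the atoms, so the posterior
mean of the dictionary is zero unless this symmetry is removed. In \cite{SK},
the column sums are therefore made positive and sorted, and a footnote adds that
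other constraints could be used instead. The choice is immaterial if the
dictionary is identified exactly. We ask whether the sample complexity depends
on it otherwise, and which constraint is best.

Ordering constraints are known to handle label switching in Bayesian mixture
models poorly \cite{Stephens}. There is no continuous way of ordering point
clouds in dimension two or more \cite{DLS}, and lexicographic sorting can
inflate covering numbers \cite{SFHD}. The recovery of a sorting permutation from
noisy scalars is analyzed in \cite{JDC}. In independent component analysis, the
issue is avoided by measuring the error after the best rearrangement. For that
loss, linearly many samples suffice for square mixing matrices \cite{AY}, and
polynomial bounds are known for overcomplete ones \cite{AGJ}. These works do not
determine how many samples a constraint costs.

In this paper, we determine this cost when $\alpha<\rho$ or when there is
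Gaussian noise of fixed positive variance. The constraint of \cite{SK} has
sample complexity of order $N^3$, and the best constraint has order $N\ln N$.
These are the two ends of the formula
\begin{align}
P_r=Nr\,(N^{2/r}-1),\label{Pr}
\end{align}
which gives the order of the sample complexity for the best constraint reading
$r$ linear statistics of each atom (Theorem~\ref{main}). Under the same
assumption, the Bayesian estimate is asymptotically orthogonal to the truth at
every finite $P/N$, whatever the constraint. We then locate the threshold for
exact identification from noiseless samples throughout $\alpha\le\rho$
(Theorem~\ref{exact}). The proofs do not use the replica method.

\section{Problem setup}

Fix $\alpha>0$, $0<\rho<1$, and $\tau\ge0$, and let $M=\lceil\alpha N\rceil$.
The atoms $d_1,\ldots,d_N$ are independent uniform unit vectors in $\R^M$, and
they form the columns of $D$. The entries of $X\in\R^{N\times P}$ are
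independent with law $(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$. The learner
observes
\begin{align}
Y=DX+\sqrt\tau\,Z,
\end{align}
where $Z$ is a standard Gaussian matrix and $D,X,Z$ are independent. For
$\tau=0$, this is the model of \cite{SK} up to scaling. We write $x_l$ for the
$l$-th column of $X$, $S_l$ for its support, and $S=(S_1,\ldots,S_P)$.

A {\it constraint} is a Borel set $\Omega$ of dictionaries such that, for almost
every $D$, exactly one signed permutation matrix $G$ satisfies $DG\in\Omega$. We
put $D^\Omega=DG$ and denote its columns by $d^\Omega_k$. Atom $j$ has
{\it position} $k$ if $d_k^\Omega=\pm d_j$. A constraint has {\it rank at most
$r$} if membership in it depends only on $UD$ for some fixed
$U\in\R^{r\times M}$. The dependence on $UD$ is arbitrary, so every constraint
has rank at most $M$. The constraint of \cite{SK},
\[
\Omega_{\rm sum}=\{D:\ u\cdot d_1>\cdots>u\cdot d_N>0\},\qquad u=(1,\ldots,1),
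\]
has rank one.

Throughout, $N$ is sufficiently large. The positive constants $c$ and $C$ depend
only on $(\alpha,\rho,\tau)$ and may change from line to line. The Euclidean,
operator, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$.

\section{Bayesian optimal learning}

The law of $Y$ given $D$ is unchanged by signed permutations of the atoms. Hence
$(D^\Omega,Y)$ follows the Bayesian model whose prior is uniform on $\Omega$.
Its optimal mean squared error is
\begin{align}
\MSE(\Omega)=\min_{\hat D}\frac1N\E\|D^\Omega-\hat D(Y)\|_F^2
=2-\frac2N\sum_k\E\big|\E[d_k^\Omega\mid Y]\big|.\label{mse}
\end{align}
The minimum is over estimates with unit columns, and it is attained by the
normalized posterior mean \cite[Theorem 1]{SK}. The value $2$ corresponds to a
blind guess.

In this section and the next, we assume
\begin{align}
(\alpha<\rho\ \text{ or }\ \tau>0)\quad\text{and}\quad N\le P\le e^{c_*N},
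\label{assume}
\end{align}
where $c_*>0$ is a sufficiently small constant depending on
$(\alpha,\rho,\tau)$. Set $B=4+2/\sqrt\alpha$ and $\mu=(100B^3)^{-4}$. Let $\cD$
be the set of dictionaries with $\|D\|\le B$ and $|d_i\cdot d_j|\le\mu$ for all
$i\ne j$.

Given $D$ and $S$, the samples are independent centered Gaussian vectors with
covariances
\[
\Sigma_l(D)=\sum_{i\in S_l}d_id_i^{\rm T}+\tau I.
\]
We denote their joint law by $Q_D$, suppressing $S$. We call $D$ {\it regular}
if $D\in\cD$ and $\Sigma_l(D)\succeq cI$ for all $l$, with a fixed small $c$.

Write $d_i=g_i/|g_i|$ with independent standard Gaussian vectors $g_i$. Then
\begin{align}
\Pr\big(D\text{ is regular and }\sqrt M/2\le|g_i|\le2\sqrt M
\text{ for all }i\big)\ge1-P^{-2}.\label{good}
\end{align}
Indeed, for $m'\ge m$, the singular values of an $m\times m'$ standard Gaussian
matrix lie within $\sqrt m+t$ of $\sqrt{m'}$, except with probability
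$2e^{-t^2/2}$ \cite{DS}. This bounds $\|D\|$. If $\alpha<\rho$, it also bounds
$\Sigma_l$ from below when $|S_l|\ge(\alpha+\rho)N/2$. If $\tau>0$, that lower
bound is automatic. Each of these events, and each bound on $|g_i|$ or
$|d_i\cdot d_j|$, fails with probability at most $e^{-cN}$. A union bound gives
(\ref{good}).

The first lemma shows that nearby dictionaries are hard to distinguish.

\begin{lemma}\label{chi}
If $D$ and $D'$ are regular for the same $S$ and $\|D-D'\|_F\le c$, then
$1+\chi^2(Q_D\|Q_{D'})\le\exp(CP\|D-D'\|_F^2)$.
\end{lemma}

\begin{pf}
Let $E_l=\Sigma_l(D')^{-1/2}\Sigma_l(D)\Sigma_l(D')^{-1/2}-I$. Regularity gives
$\|E_l\|_F\le C\|D-D'\|_F\le1/2$. Gaussian integration yields
$1+\chi^2=\prod_l\det(I-E_l^2)^{-1/2}\le\exp(\sum_l\|E_l\|_F^2)$.
\end{pf}

We will combine this with the Cauchy--Schwarz inequalities
\begin{align}
|\E_{Q_D}f|^2\le(1+\chi^2)\,\E_{Q_{D'}}|f|^2,\qquad
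|\E_{Q_D}f-\E_{Q_{D'}}f|^2\le\chi^2\,\E_{Q_{D'}}|f|^2.\label{cs}
\end{align}

The second lemma shows that $P\gg N$ suffices when order and signs are ignored.
It adapts the estimator of Auddy and Yuan \cite{AY} from orthogonal to
incoherent dictionaries.

\begin{lemma}\label{est}
There is an estimate $\tilde D(Y)\in\cD$ with the following property. For each
$D\in\cD$, with probability at least $1-e^{-N}$, we have
$\max_i|d_i-\tilde d_i|\le C\sqrt{N/P}$ after a signed permutation.
\end{lemma}

\begin{pf}
We may assume that $P/N$ exceeds a large constant. Let
$T_D(u)=\sum_i(u\cdot d_i)^4$. For two samples $y,y'$ and a unit vector $u$, the
variable
\[
\frac{(u\cdot y)^4-3(u\cdot y)^2(u\cdot y')^2}{3\rho(1-\rho)}
\]
has mean $T_D(u)$, because cumulants add. Its variance is at most $C$. Split the
samples into pairs, and the pairs into $\lceil8(N+M\ln17)\rceil$ equal blocks,
discarding any remainder. Let $\hat T(u)$ be the median of the block means. By
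the inequalities of Chebyshev and Hoeffding, with probability at least
$1-e^{-N}$ we have $|\hat T-T_D|\le C\sqrt{N/P}$ on a fixed $1/8$-net of the
sphere with at most $17^M$ points. Choose $\tilde D\in\cD$ to minimize the
maximum of $|\hat T-T_{\tilde D}|$ on this net.

The norm of a symmetric multilinear form on a Euclidean space equals the maximum
modulus of its polynomial on the unit sphere \cite{Banach}. Hence
$\epsilon=\max_{|u|=1}|T_D(u)-T_{\tilde D}(u)|$ is at most twice the maximum on
the net, so $\epsilon\le C\sqrt{N/P}\le\mu$. The same fact gives, for $|u|=1$,
\begin{align}
\Big|\sum_j(u\cdot d_j)^3d_j-\sum_j(u\cdot\tilde d_j)^3\tilde d_j\Big|
\le\epsilon.\label{grad}
\end{align}

Fix $i$, and put $a_j=d_i\cdot d_j$ and $\tilde a_j=d_i\cdot\tilde d_j$. At most
$B^2/\sqrt\mu$ indices satisfy $\tilde a_j^2\ge\sqrt\mu$, so the Gram matrix of
the corresponding $\tilde d_j$ has norm at most $1+B^2\sqrt\mu$. Therefore
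\[
1-\epsilon\le\sum_j\tilde a_j^4\le\max_j\tilde a_j^2+2B^2\sqrt\mu.
\]
It follows that some $\pm\tilde d_j$ lies within
$\sqrt6B\mu^{1/4}\le1/(40B^2)$ of $d_i$. Different $i$ give different $j$. After
a signed permutation, we thus have
$\delta:=\max_j|d_j-\tilde d_j|\le1/(40B^2)$.

Now let $i$ attain this maximum, and take $u=d_i$ in (\ref{grad}). The term
$j=i$ has norm at least $(1-\tilde a_i^2)^{1/2}\ge0.9\delta$. For $j\ne i$, we
have
$|a_j^3-\tilde a_j^3|\le\frac32\delta(\mu+\delta)(|a_j|+|\tilde a_j|)$.
The sum of the terms $j\ne i$ therefore has norm at most
\[
\delta\sum_{j\ne i}|a_j|^3+B\Big(\sum_{j\ne i}(a_j^3-\tilde a_j^3)^2\Big)^{1/2}
\le4B^2\delta(\mu+\delta)\le0.2\delta.
\]
Hence $\delta\le2\epsilon$.
\end{pf}

\section{Analysis}

\subsection{An isoperimetric obstruction}

For a fixed position, a constraint divides the dictionaries into $N$ classes
according to which atom occupies that position. Small classes have relatively
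large boundaries, and a learner cannot tell the two sides of a boundary apart.
Expansion of small sets is used in a similar way to limit the extraction of
common randomness \cite{BM}. We need a conditional version, which will also
detect the rank.

Let $4\le n\le N$ and $0<\ell\le1$. We say that $\Omega$ has an
{\it $(n,\ell)$-chart} if there is a $\sigma$-field $\cF$, generated by $S$ and
a function of $D$, with two properties.
\begin{itemize}
\item[(a)] Given $\cF$, the dictionary has the law of $\Psi(\xi)$ for a standard
Gaussian vector $\xi$. There is a set $\cE$ with $\Pr(\xi\notin\cE)\le P^{-2}$
on which $\Psi(\xi)$ is regular and $\Psi$ is $C\ell/\sqrt N$-Lipschitz in the
Frobenius norm. Both $\Psi$ and $\cE$ may depend on $\cF$, and the probability
includes the average over $\cF$.
\item[(b)] Call atom $j$ {\it crowded} if, given $\cF$, it takes each position
with probability at most $1/n$. The expected fraction of atoms that are not
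crowded is at most $n^{-1/2}$.
\end{itemize}

\begin{lemma}\label{iso}
Suppose that $\Omega$ has an $(n,\ell)$-chart, and put
$b=\sqrt{(\ln n)/(1+\ell^2P/N)}$. Then
\[
\MSE(\Omega)\ge c\min(1,b)\quad\text{and}\quad\MSE(\Omega)\ge2-Ce^{-cb^2}.
\]
\end{lemma}

\begin{pf}
Let $\nu$ be the law of $\xi$, $\Phi$ the standard normal distribution function,
and $A^t$ the open $t$-neighborhood of a set $A$. The Gaussian isoperimetric
inequality \cite{Borell} states that $\nu(A^t)\ge\Phi(\Phi^{-1}(\nu(A))+t)$. The
function $(\ln\Phi)'(x)$ is positive, decreasing, and at least $-x$. Since
$\Phi^{-1}(1/n)\sim-\sqrt{2\ln n}$, there is an absolute constant $c_0\in(0,1]$
such that $(\ln\Phi)'(x)\ge c_0\sqrt{\ln n}$ for
$x\le\Phi^{-1}(1/n)+\sqrt{\ln n}$. Consequently,
\begin{align}
\nu(A^t)\ge e^{c_0t\sqrt{\ln n}}\,\nu(A)\qquad
\text{if }\nu(A)\le1/n\text{ and }0<t\le\sqrt{\ln n}.\label{expand}
\end{align}
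By Lemma~\ref{chi}, there is $L\ge1$ with $L^2=C(1+\ell^2P/N)$ such that
\begin{align}
1+\chi^2(Q_{\Psi(\xi)}\|Q_{\Psi(\xi')})\le e^{L^2|\xi-\xi'|^2}\qquad
\text{if }\xi,\xi'\in\cE\text{ and }|\xi-\xi'|\le2\sqrt{\ln n}.\label{chart}
\end{align}

Let $\hat D$ be the optimal estimate, and put
$v_k(\xi)=\E_{Q_{\Psi(\xi)}}\hat d_k$. For $0<\theta\le1$, define
\[
A_{kj}=\{\xi\in\cE:\ \text{atom $j$ has position $k$, and }
v_k\cdot d_k^\Omega\ge\theta\},\qquad
a=\frac1N\E\sum_{k,j}\nu(A_{kj}).
\]
Atoms that are not crowded contribute at most $n^{-1/2}$ to $a$. Since
$\MSE(\Omega)$ is the average of $2-2v_k\cdot d^\Omega_k$, we have
\begin{align}
\MSE(\Omega)\ge2(1-\theta)(1-a-P^{-2}).\label{msea}
\end{align}

For the first bound, take $\theta=0.95$ and $t=1/(8L)$. We claim that, for fixed
$k$, the sets $A_{kj}^t$ are disjoint. On $A_{kj}$ we have
$|v_k-d_k^\Omega|\le\sqrt{0.1}<1/3$. If $\xi\in A_{kj}$ and $\xi'\in A_{kj'}$
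are within distance $2t$, then (\ref{cs}) and (\ref{chart}) give
$|v_k(\xi)-v_k(\xi')|\le(e^{1/16}-1)^{1/2}<1/3$. The two values of $d_k^\Omega$
are therefore within distance $1$. If $j\ne j'$, however, their distance is at
least $\sqrt{2-2\mu}-C/\sqrt N>1$. This proves the claim.

Thus $\sum_j\nu(A^t_{kj})\le1$. Applying (\ref{expand}) to the crowded atoms and
averaging over $k$ and $\cF$, we obtain $a+cb(a-1/2)\le1$. Hence
$1-a\ge c\min(1,b)$. As $b\ge c\sqrt{N/P}$, the term $P^{-2}$ in (\ref{msea}) is
negligible, and the first bound follows.

For the second bound, let $\theta$ and $t\le\sqrt{\ln n}$ be arbitrary. Suppose
that one point belongs to $A^t_{kj}$ for every $j$ in a set $J$. Choose
$\xi_j\in A_{kj}$ within distance $t$ of that point, and let $w_j$ be column $j$
of $\Psi(\xi_j)$. Let $D'$ be any one of the dictionaries $\Psi(\xi_j)$. Then
$|w_j-d'_j|\le Ct/\sqrt N$ for all $j\in J$. By (\ref{cs}) and (\ref{chart}),
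\[
|J|\theta^2\le e^{4L^2t^2}\,\E_{Q_{D'}}\sum_{j\in J}(\hat d_k\cdot w_j)^2
\le e^{4L^2t^2}(2B^2+Ct^2)\le Ce^{5L^2t^2}.
\]
Therefore $\sum_j\nu(A^t_{kj})\le C\theta^{-2}e^{5L^2t^2}$. Taking
$t=c_0\sqrt{\ln n}/(10L^2)$ in (\ref{expand}) gives
\[
a\le n^{-1/2}+C\theta^{-2}n^{-c_0^2/(20L^2)}.
\]
Choose $\theta=n^{-c_0^2/(60L^2)}$. Then $\theta$, $a$, and $P^{-2}$ are all at
most $Ce^{-cb^2}$, and (\ref{msea}) gives the second bound.
\end{pf}

\subsection{The effect of the rank}

A constraint of low rank must separate many atoms whose $r$ statistics are
almost equal. We reveal these statistics coarsely, so that such atoms remain
exchangeable.

\begin{lemma}\label{charts}
Every constraint has an $(N,1)$-chart. There is a constant $C_0\ge1$ such that
every constraint of rank at most $r$ has a
$(\lambda^{r/2},C_0\lambda N^{-1/r})$-chart whenever
$16\le\lambda\le N^{1/r}/C_0$.
\end{lemma}

\begin{pf}
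For the first claim, let $S$ generate $\cF$, take $\xi=(g_1,\ldots,g_N)$, and
let $\cE$ be the event in (\ref{good}). The map $g\mapsto g/|g|$ is
$4/\sqrt M$-Lipschitz on $\{|g|\ge\sqrt M/2\}$. By exchangeability, each atom
takes each position with probability $1/N$.

For the second claim, note that $r\le\ln N$. The model is rotationally
invariant, so we may assume that $\Omega$ depends only on the first $r$ rows of
$D$. Write each atom in spherical coordinates as
\[
(\sin\vartheta_1,\ \cos\vartheta_1\sin\vartheta_2,\ \ldots,\
\cos\vartheta_1\cdots\cos\vartheta_{r-1}\sin\vartheta_r,\
\cos\vartheta_1\cdots\cos\vartheta_r\,\omega),
\]
where $\omega$ is a unit vector in $\R^{M-r}$. The variables
$\vartheta_1,\ldots,\vartheta_r,\omega$ are independent. The density of
$\vartheta_s$ on $(-\pi/2,\pi/2)$ is proportional to $\cos^{M-1-s}\vartheta_s$.
It is log-concave, and $\E[N\vartheta_s^2]\le C$. For fixed $\omega$, the atom
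is a $1$-Lipschitz function of the angles.

Divide the space of angles into boxes by a grid of spacing $\ell/\sqrt N$, where
$\ell\le1$. Let $\cF$ be generated by $S$ and by the box and the vector $\omega$
of every atom.

To check (a), observe that the $rN$ angles are independent given $\cF$. Each has
a log-concave density $f$ on an interval of length at most $\ell/\sqrt N$. If
$F$ is its distribution function, then $\psi=f\circ F^{-1}$ is concave and
nonnegative. Hence $\psi(p')\le\psi(p)p'/p$ for $p'\ge p$, and
\[
\frac{\ell}{\sqrt N}\ge\int_p^1\frac{dp'}{\psi(p')}\ge\frac{p\ln(1/p)}{\psi(p)}.
\]
The reflected bound holds with $1-p$ in the numerator in place of $p$. Since
$\Phi'(x)\le Cp\ln(1/p)$ for $p=\Phi(-|x|)$, the map $F^{-1}\circ\Phi$ is
$C\ell/\sqrt N$-Lipschitz. Applying these maps to $rN$ Gaussian variables
defines $\Psi$. We let $\cE$ be the set where $\Psi$ is regular and use
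(\ref{good}).

To check (b), let $n_j$ be the number of atoms in the box of atom $j$.
Exchanging the angles of two atoms in one box, while keeping their vectors
$\omega$, preserves the conditional law. It also exchanges their positions,
because the first $r$ rows determine the signed permutation. Hence atom $j$
takes any given position with conditional probability at most $1/n_j$.

If the box of atom $j$ has prior probability $p$, then $n_j-1$ is binomial with
parameters $(N-1,p)$, and $\E[1/n_j\mid p]\le1/(Np)$. For a single angle, let
$p_m$ be the probability that $\sqrt N\vartheta_s\in[m\ell,(m+1)\ell)$. For a
suitable $C_0\ge1$,
\[
\Big(\sum_m\sqrt{p_m}\Big)^2\le
\sum_mp_m(1+m^2\ell^2)\sum_m\frac1{1+m^2\ell^2}\le\frac{C_0}\ell.
\]
By independence of the angles,
$\E n_j^{-1/2}\le N^{-1/2}\E p^{-1/2}\le N^{-1/2}(C_0/\ell)^{r/2}$. For
$\ell=C_0\lambda N^{-1/r}$ and $n=\lambda^{r/2}$, the right side equals $1/n$.
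Markov's inequality gives $\Pr(n_j<n)\le n^{-1/2}$.
\end{pf}

\subsection{A stable constraint}

We next construct a constraint that nearly attains these limits. It combines
random projection and ball carving \cite{CCGGP,AI} with the random-priority
assignment analyzed in \cite[Section 2.1]{BKPTW}.

\begin{lemma}\label{stable}
For $1\le r\le\ln N$, there is a random constraint $\Omega$ of rank at most $r$
such that, for any fixed $D,D'\in\cD$ with $\max_i|d_i-d_i'|\le\delta\le1$,
\begin{align}
\frac1N\E\|D^\Omega-(D')^\Omega\|_F^2\le C\epsilon\ln(e+1/\epsilon),\qquad
\epsilon=\delta\sqrt r\,N^{1/r}.\label{stab}
\end{align}
If $\Omega$ is instead $\Omega_{\rm sum}$ with $u$ replaced by a standard
Gaussian vector, the left side is at most $CN\delta$.
\end{lemma}

\begin{pf}
A random hyperplane through the origin separates two vectors with probability
equal to their angle divided by $\pi$. The order of $|u\cdot d_i|$ and
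$|u\cdot d_j|$ is determined by the signs of $u\cdot(d_i\pm d_j)$, and
$|d_i\pm d_j|\ge1$. This order therefore differs between $D$ and $D'$ with
probability at most $C\delta$, and so does the sign of $u\cdot d_i$. Under
sorting, atom $i$ thus keeps its position and sign except with probability
$CN\delta$. This proves the last claim.

{\it Construction.} Let $U$ be an $r\times M$ standard Gaussian matrix with
first row $u$, and put $s_i=Ud_i$ and $R=\sqrt r\,N^{-1/r}/5$. Let centers
arrive in $\R^r$ according to a homogeneous Poisson process in space and time.
The {\it cell} of atom $i$ is the first center within distance $R$ of $s_i$ or
$-s_i$. Its {\it key} consists of its cell and the rank of $|u\cdot d_i|$ among
the atoms of that cell. The $N$ keys are almost surely distinct.

Each position assigns independent uniform priorities to all possible keys. The
positions $1,\ldots,N$, in turn, take the remaining atom whose key has the
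highest priority. Signs are chosen to make $u\cdot d_k^\Omega$ positive. This
procedure reads only $UD$, and its output is invariant under signed permutations
of the input. It therefore defines a constraint of rank at most $r$.

{\it Few keys change.} Call $i$ and $j$ neighbors if $|s_i\pm s_j|\le2R$ for one
of the signs. Atoms in the same cell are neighbors. The unit ball of $\R^m$ has
volume at most $(2\pi e/m)^{m/2}$. So, for $m\in\{r-1,r\}$ and either sign,
\begin{align}
\Pr(\text{the last $m$ coordinates of $s_i\pm s_j$ have norm at most $2R$})
\le N^{-m/r}.\label{near}
\end{align}
Two balls of radius $R$ whose centers are at distance $z$ have a symmetric
difference of relative volume at most $C\sqrt r\,z/R$. Hence, given $U$, atom
$j$ changes its cell with probability at most $CN^{1/r}|U(d_j-d_j')|$.

The key of atom $i$ can change in only three ways.
\begin{itemize}
\item Atom $i$ changes its cell. This has probability at most $C\epsilon$.
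\item A neighbor $j$ of $i$, in $D$ or in $D'$, changes its cell. Given
$w=U(d_i\pm d_j)$ with $|w|\le2R$, the conditional mean of $|U(d_j-d'_j)|$ is at
most $\delta(|w|+\sqrt r)\le2\delta\sqrt r$. The same holds for $D'$. Using
(\ref{near}) with $m=r$ and summing over $j$ gives at most $C\epsilon$.
\item The order of $|u\cdot d_i|$ and $|u\cdot d_j|$ changes for a neighbor $j$.
The order depends only on the first row of $U$. By (\ref{near}) with $m=r-1$,
the total probability is at most $C\delta N^{1/r}\le C\epsilon$.
\end{itemize}
Thus the number $W$ of atoms whose keys change satisfies $\E W\le C\epsilon N$.

{\it Few positions change.} Condition on the keys, and run the assignment for
both dictionaries. Let $V$ and $V'$ be the sets of remaining keys. Initially
$|V\setminus V'|\le W$, and this number never increases. Indeed, if the best key
of $V\cup V'$ belongs to both sets, both runs take it. Otherwise one run takes a
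key that the other lacks, which lowers the number by one, and the choice of the
other run raises it by at most one.

When $m$ keys remain, the runs therefore choose different keys with probability
at most $2W/(m+W)$. The sum over $m$ is at most $2W\ln(1+N/W)$. At all other
positions the two columns are within distance $\delta$, unless the atom has
changed its key or its sign. The function $x\ln(1+1/x)$ is increasing and
concave, so Jensen's inequality gives (\ref{stab}).
\end{pf}

\section{Results}

\subsection{Learning curves}

Recall $P_r$ from (\ref{Pr}). It decreases with $r$, starting from $P_1=N^3-N$.
It is always at least $2N\ln N$, and it is $O(N\ln N)$ when $r\ge c\ln N$.

\begin{theorem}\label{main}
Suppose that $\alpha<\rho$ or $\tau>0$. Let $N$ be sufficiently large,
$N\le P\le e^{c_*N}$, and $1\le r\le M$. Put $\beta_r=\min(1,\sqrt{P_r/P})$.
\begin{itemize}
\item[(i)] Every constraint of rank at most $r$ satisfies
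\[
\MSE(\Omega)\ge c\beta_r\quad\text{and}\quad\MSE(\Omega)\ge2-C(P/P_r)^c.
\]
\item[(ii)] Some constraint of rank at most $r$, which may depend on $P$,
satisfies $\MSE(\Omega)\le C\beta_r\ln(e/\beta_r)$.
\item[(iii)] Sorting the column sums gives
$c\beta_1\le\MSE(\Omega_{\rm sum})\le C\beta_1$.
\item[(iv)] Every constraint satisfies $\MSE(\Omega)\ge2-CN^{-cN/P}$.
\end{itemize}
The constants depend only on $(\alpha,\rho,\tau)$.
\end{theorem}

\begin{pf}
The $(N,1)$-chart of Lemma~\ref{charts} has $b^2\ge N\ln N/(2P)$.
Lemma~\ref{iso} then gives (iv). It also gives (i) when $N^{1/r}<16C_0$, because
$P_r\le CN\ln N$ in that case.

If $N^{1/r}\ge16C_0$, put $\Lambda=N^{1+2/r}/P$ and
$\lambda=\max(16,\sqrt\Lambda/C_0)$. As $P\ge N$, the second chart of
Lemma~\ref{charts} is available. It has
$\ell^2P/N=\max(256C_0^2/\Lambda,1)$, and so
\[
b^2\ge cr\min(1,\Lambda)\ln\lambda\ge cr\ln(1+\Lambda)
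\ge c\ln(1+r\Lambda)\ge c\ln(1+P_r/P).
\]
Lemma~\ref{iso} now gives (i), and hence the lower bound in (iii).

For the upper bounds, we may assume $\beta_r<1$, so that $P>2N\ln N$. Draw the
constraint of Lemma~\ref{stable} with rank parameter
$\min(r,\lfloor\ln N\rfloor)$, independently of $(D,Y)$. Estimate $D^\Omega$ by
$\tilde D^\Omega$, where $\tilde D$ comes from Lemma~\ref{est}. Except on an
event of probability at most $P^{-2}+e^{-N}\le C\beta_r$, Lemma~\ref{stable}
applies with $\delta=C\sqrt{N/P}$ and $\epsilon\le C\beta_r$. The average of
$\MSE(\Omega)$ is therefore at most $C\beta_r\ln(e/\beta_r)$, and some
realization satisfies (ii).

By rotational invariance, $\MSE(\Omega_{\rm sum})$ is unchanged if $u$ is
replaced by any non-zero vector. The last claim of Lemma~\ref{stable} thus gives
$\MSE(\Omega_{\rm sum})\le CN\sqrt{N/P}\le C\beta_1$.
\end{pf}

The optimal error is nonincreasing in $P$. Consequently, if $\alpha<\rho$ or
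$\tau>0$, the following holds with no restriction on $P$. The smallest error
among constraints of rank at most $r$ tends to $0$ if and only if
$P/P_r\to\infty$, and it tends to $2$ if $P/P_r\to0$. The sample complexities
have the following orders.

\begin{center}
\begin{tabular}{l|c}
constraint & sample complexity\\ \hline
sorted column sums, or best of rank $1$ & $N^3$\\
best of rank at most $2$ & $N^2$\\
best of rank at most $r$, for fixed $r$ & $N^{1+2/r}$\\
best of all constraints & $N\ln N$
\end{tabular}
\end{center}

Theorem~\ref{main} also determines the order parameter
$q_D=N^{-1}\E\|\E[D^\Omega\mid Y]\|_F^2$ of \cite{SK} in this regime. For
$\alpha<\rho$ and $\gamma=P/N>1/\alpha$, the replica analysis finds that the
failure solution $q_D=0$ is unstable and that the success solution is absent.
This leaves the middle solution $0<q_D<1$. However, (\ref{mse}) and (iv) give
\[
q_D\le1-\tfrac12\MSE(\Omega)\le CN^{-c/\gamma}\longrightarrow0.
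\]
No constraint realizes the middle solution there. Partial learning does occur at
large finite $\gamma$, by Lemma~\ref{est}, but it becomes visible only when the
estimate is rearranged using the true dictionary.

\subsection{Exact identification}

Exact identification means outputting $D$ up to a signed permutation, with no
error at all. Its probability does not depend on the constraint. A noiseless
sample imposes $h_l=\max(M-|S_l|,0)$ equations on the $N(M-1)$ parameters of
$D$, which suggests the threshold
\begin{align}
P_{\rm S}=\frac{N(M-1)}{\E h_1}.
\end{align}
For $\alpha>\rho$, this is asymptotically the prediction of \cite{SK}. For
$\alpha\le\rho$, the equations come only from fluctuations of $|S_l|$. The
central limit theorem and Stirling's formula give
\begin{align*}
P_{\rm S}&\sim\sqrt{\frac{2\pi\rho}{1-\rho}}\;N^{3/2}&&(\alpha=\rho),\\
\frac1N\ln P_{\rm S}&\to\alpha\ln\frac\alpha\rho
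+(1-\alpha)\ln\frac{1-\alpha}{1-\rho}&&(\alpha<\rho).
\end{align*}
We show that this count is sharp, although the learner is told neither the
supports nor which samples carry equations. Local rigidity for given supports
was studied in \cite{STW}. Our passage from local to global uniqueness uses
tangent spaces, as is done for tensor decompositions \cite{CM}.

For a set $A$ of indices, let $V_A={\rm span}\{d_i:i\in A\}$. Almost surely, any
$M$ atoms are linearly independent.

\begin{lemma}\label{reps}
For almost every $D$, each $v\in\R^M$ has at most $M$ representations $v=Da$ in
which $a$ has fewer than $M$ non-zero entries.
\end{lemma}

\begin{pf}
For a family of supports $A_1,\ldots,A_m$, consider the linear system
$Da_1=\cdots=Da_m$ with $a_j$ supported in $A_j$. There are finitely many
families of distinct supports. For almost every $D$, each of these systems has
its maximal rank, and so has constant rank near $D$ in $\R^{M\times N}$.
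Normalizing the columns does not affect the ranks.

Let $a_1,\ldots,a_m$ be distinct representations of $v$ as in the statement,
with supports $A_j$. By constancy of the rank, they extend to a smooth solution
$v(D')=D'a_j(D')$ for $D'$ near $D$. Choose non-zero vectors
$z_j\perp V_{A_j}$. Differentiation in any direction $\Delta$ gives
$z_j\cdot\dot v=z_j^{\rm T}\Delta a_j$. Thus every relation $\sum_jt_jz_j=0$
implies $\sum_jt_jz_ja_j^{\rm T}=0$.

Suppose that there is a non-zero relation. Take one of minimal support, say with
$t_1\ne0$. Then $\sum_{j\ne1}t_jz_j(a_j-a_1)^{\rm T}=0$, and the vectors $z_j$
occurring in this sum are independent. This forces $a_j=a_1$ for some $j\ne1$, a
contradiction. Hence $z_1,\ldots,z_m$ are independent, and $m\le M$.
\end{pf}

\begin{theorem}\label{exact}
Let $\tau=0$ and $\alpha\le\rho$, and fix $\epsilon>0$. As $N\to\infty$, the
optimal probability of exact identification tends to $0$ if
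$P\le(1-\epsilon)P_{\rm S}$, and to $1$ if $P\ge(1+\epsilon)P_{\rm S}$.
\end{theorem}

\begin{pf}
Let $\cK_0$ be the space of $M\times N$ matrices whose $i$-th column is
orthogonal to $d_i$ for each $i$. Define
\[
\cK_l=\{\Delta\in\cK_{l-1}:\ \Delta x_l\in V_{S_l}\}.
\]
These are the infinitesimal motions of $D$ that can be compensated, in the first
$l$ samples, by changing the non-zero coefficients. We have $\dim\cK_0=N(M-1)$,
and sample $l$ lowers the dimension by at most $h_l$. For $P=O(P_{\rm S})$, the
variance of $\sum_lh_l$ is at most $MP\,\E h_1=O(N^3)$. Hence this sum is
$P\,\E h_1+o(N^2)$ with high probability.

{\it Below the threshold.} With high probability, $\sum_lh_l<N(M-1)$. Fix such
an $S$, so that $\cK_P\ne0$ almost surely. The map $F_S:(D,X)\mapsto DX$, with
$X$ supported in $S$, is analytic on a connected manifold. It has constant rank
near almost every point. By the constant rank theorem, near such a point there
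are coordinates such that, along one coordinate direction, $Y$ is constant and
$D$ varies injectively. Any estimate is correct at only finitely many points of
each such line. By Fubini's theorem, its success probability given $S$ is zero.

{\it Above the threshold: removing the motions.} We show that $\cK_{P'}=0$ with
high probability, where $P'=\lceil(1+\epsilon/2)P_{\rm S}\rceil$. Call a sample
informative if $h_l\ge1$. Let $h$ have the law of $h_1$ given $h_1\ge1$, and put
$\bar h=\E h$. Then
\begin{align}
\bar h\le C\sqrt N,\qquad \E h^2\le C\bar h^2,\qquad
\Pr(h>N^{2/3})\le e^{-cN^{1/3}}.\label{hlaw}
\end{align}
For $\alpha=\rho$, these follow from the central limit theorem and Hoeffding's
inequality. For $\alpha<\rho$, they hold because the probabilities of successive
values of $h$ have ratio at most $\alpha(1-\rho)/(\rho(1-\alpha))<1$. With high
probability, a batch of $tP_{\rm S}$ samples, for fixed $t>0$, contains
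$(t+o(1))N(M-1)/\bar h$ informative ones.

Condition on $D$ and the current space $\cK$, of dimension $\kappa$. Let $W_i$
be the space of $i$-th columns of its elements and $w_i=\dim W_i$, so that
$\sum_iw_i\ge\kappa$. Given $h$, the next informative sample $x$ has a uniform
support $A$ of size $M-h$. The decrease in dimension is the rank of the map
$\Delta\mapsto\Delta x$ from $\cK$ to $\R^M/V_A$. This rank is maximal for
almost every $x$ supported in $A$. Comparing with a coordinate vector shows
that, for every $i\in A$, the decrease is at least
\begin{align}
\dim(W_i+V_A)-|A|.\label{gain}
\end{align}

Given $i\in A$, reveal the elements of $A$ in random order, starting with $i$.
After $t$ elements, let $t+e_t$ be the dimension of their span together with
$W_i$, so that $e_1=w_i$. While this space is proper, it contains at most $e_t$
unrevealed atoms. Thus $e_t$ falls by one with probability at most $e_t/(N-t)$
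and otherwise stays the same. By coupling, (\ref{gain}) stochastically dominates
$\min(h,H)$, where $H$ counts the marked objects missed by $|A|-1$ draws without
replacement from $N-1$ objects, of which $w_i$ are marked. Note that $H\le w_i$
and $\E[H\mid h]\ge(1-\alpha)w_i$.

If $\kappa\ge N^{7/4}$, at least $N^{3/4}/2$ indices have $w_i\ge N^{3/4}/2$. By
(\ref{hlaw}) and Hoeffding's inequality, except with probability
$e^{-cN^{1/3}}$, one of them lies in $A$ and makes (\ref{gain}) equal to $h$.
There are $O(N^2)$ informative samples. So, with high probability, every sample
lowers the dimension by exactly $h_l$ until it is below $N^{7/4}$. This takes at
most $(1+\epsilon/4)P_{\rm S}$ samples.

For any $\kappa\ge1$, choose $i$ with $w_i\ge\kappa/N$. By (\ref{hlaw}) and the
Paley--Zygmund inequality, with probability at least $c$ we have both
$h\ge\bar h/2$ and $i\in A$. Since $\min(h,H)\ge\min(h,w_i)H/w_i$, the expected
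decrease in dimension is at least $c\min(\bar h,\kappa/N)$. The potential
$\sum_{j=1}^\kappa\max(1/\bar h,N/j)$ therefore falls by at least $c$ in
expectation with each informative sample. Starting below $N^{7/4}$, the expected
number of informative samples needed to reach $\kappa=0$ is at most
\[
C(N^{7/4}/\bar h+N\ln N)=o(N^2/\bar h).
\]
Markov's inequality now gives $\cK_{P'}=0$ with high probability.

{\it Recovering the subspaces.} For each pattern $S$, let $\mathcal Z_S$ be the
real Zariski closure of the image of $F_S$. It is irreducible, its dimension is
the maximal rank of $F_S$, and its singular points form a proper algebraic
subset \cite{BCR}. A polynomial composed with $F_S$ either vanishes identically
or is almost surely non-zero. Hence, almost surely, $Y\in\mathcal Z_{S'}$ only
if $\mathcal Z_S\subseteq\mathcal Z_{S'}$. So $Y$ determines $\mathcal Z_S$, as
the smallest of these finitely many varieties that contains it.

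Moreover, $Y$ is almost surely a nonsingular point of $\mathcal Z_S$, and the
tangent space there is the range of the differential of $F_S$:
\[
\mathcal T=\{\Delta X+D\Gamma:\ \Delta\in\cK_0,\
\Gamma\text{ is supported in }S\}.
\]
Thus $Y$ determines $\mathcal T$. Suppose that $\cK_{P'}=0$ and $l>P'$. An
element of $\mathcal T$ that vanishes outside column $l$ must have $\Delta=0$.
The $l$-th columns of such elements form exactly $V_{S_l}$. The learner
therefore knows $V_{S_l}$ for every $l>P'$.

{\it Recovering the atoms.} With high probability, at least
$m=\lceil N^{5/4}\rceil$ of these subspaces are proper. Keep the first $m$, and
fix an integer $t$ with $\alpha^t<\alpha/4$. By Hoeffding's inequality and a
union bound, the following hold with high probability. Each index lies in
$(\alpha+o(1))m$ of the supports, each pair of indices lies in
$(\alpha^2+o(1))m$ of them, and no $t$ supports share more than $M/2$ indices.

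Each atom then lies in at least $(\alpha-o(1))m$ of the subspaces. Let $v\ne0$
be parallel to no atom. At most one representation of $v$ has at most $M/2$
non-zero entries, and it has at least two. By Lemma~\ref{reps}, there are at
most $M$ other representations with fewer than $M$ non-zero entries. Each of
them is supported in fewer than $t$ of the supports. Hence $v$ lies in at most
$(\alpha^2+o(1))m+tM=(\alpha^2+o(1))m$ of the subspaces. The signed atoms are
therefore exactly the unit vectors that lie in more than $(\alpha+\alpha^2)m/2$
of them.
\end{pf}

\section{Summary}

We examined the constraint that fixes the order and signs of the atoms in
Bayesian optimal dictionary learning. When $\alpha<\rho$, or under Gaussian
noise of fixed positive variance, the best constraint of rank at most $r$ has
sample complexity of order $Nr(N^{2/r}-1)$. Sorting the column sums is optimal
up to a constant among constraints of rank one, but it needs about $N^2/\ln N$
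times as many samples as the best constraint. For noiseless samples with
$\alpha\le\rho$, exact identification has the sharp threshold $P_{\rm S}$. In
the region $\alpha<\rho$, a vanishing error thus takes polynomially many
samples, whereas zero error takes exponentially many.

Our results concern the dictionary rather than the coefficients, and the
estimates used in the proofs are not computationally efficient. We do not know
whether the logarithm in Theorem~\ref{main}(ii) is necessary for $r\ge2$; it
does not affect the threshold. Theorem~\ref{main} does not cover noiseless
samples with $\alpha\ge\rho$, where Lemma~\ref{chi} is unavailable.

\end{document}
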